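## EXISTENCE OF PENALTY FUNCTIONS IN VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

UDC 517.98 + 519.85

Let $X$ be a real Banach space, $C$ a closed convex subset of $X$, and $Y$ a universally complete $K$-space with base $\mathbb B$ (the Boolean algebra of its bands). A *Banach ideal* of $Y$ is an order ideal with a complete lattice norm. Every Dedekind complete Banach lattice is a Banach ideal of its universal completion. An operator from $X$ into $Y$ is called *continuous* if it maps $X$ norm continuously into some Banach ideal of $Y$. An *objective* is a continuous convex operator $F:X\to Y$. We study the vector program

$$x\in C,\qquad Fx\to\inf. \tag{1}$$

A point $x^*\in C$ is a *solution* if $Fx^*\le Fx$ for all $x\in C$. A function $G:X\to Y$ that vanishes on $C$ is then a *penalty* if $Fx^*\le Fx+Gx$ for all $x\in X$.

The function $(Fx^*-Fx)^+$ is always a penalty, but a useful penalty should be determined by the constraints up to a coefficient. Let $d_C$ be the distance to $C$. We call $C$ *$Y$-penalizable at $x^*$* if every objective with solution $x^*$ has a penalty $d_C(\cdot)\lambda$ with $\lambda\in Y_+$. Allowing arbitrary real functions in place of $d_C$ gives the same notion (Proposition 2). For $Y=\mathbb R$ every $C$ has this property [4].

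Kutateladze and Fel'dman [1] showed that the existence of a penalty is equivalent to a qualified form of the Lagrange multiplier rule. They left open which conditions of Slater type guarantee a penalty. Here we look for conditions that are both necessary and sufficient. These turn out to depend on the behaviour of $\mathbb B$ as a notion of forcing.

Let $T$ be the closure of the cone generated by $C-x^*$. We say that *Slater's condition* holds at $x^*$ if $\overline{T-T}$ has finite codimension and $T$ has interior points relative to this subspace. This covers finitely many continuous scalar equations together with strictly feasible continuous convex inequalities. The *bidual Slater condition* is the same requirement on the weak\* closure $T^{**}$ of $T$ in $X^{**}$. The main results are as follows.

* Let $X$ be separable and superreflexive, and let $Y$ be arbitrary. Then $C$ is $Y$-penalizable at $x^*$ if and only if Slater's condition holds or $\mathbb B$ adds no eventually different sequence (Theorem 2).
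* Let $X$ be any separable Banach space. If $\mathbb B$ adds no eventually different sequence, every $C$ is penalizable. If it adds one, no $C$ lying in a closed affine subspace of infinite codimension is penalizable (Theorem 1). If it adds a dominating sequence, Slater's condition is necessary and sufficient (Theorem 2).
* Let $X$ be any Banach space, and let the objectives take values in $L^p$ over an atomless probability space, $1\le p<\infty$. Then the bidual Slater condition is necessary and sufficient. When it fails, not even a continuous vector-valued function is, up to a multiplication operator, a penalty for all objectives (Theorem 3).

Multiplier rules in $K$-spaces under regularity assumptions are developed in [2] and [3]. They produce general linear operators as multipliers, and these need not yield a penalty of the above form. The sufficiency of Slater's condition is elementary, and its dual description is essentially that of compactly epi-Lipschitzian convex sets [5]. For equality constraints and values in $L^p$, the failure of the distance penalty is a form of the Dvoretzky–Rogers theorem [9]. The closest set-theoretic ideas occur in [7] and [8], where the dimensions of barrelled spaces are estimated by the cardinals $\mathfrak b$, $\operatorname{cov}(\mathcal N)$ and $\operatorname{non}(\mathcal M)$. We also use a coding device of Bartoszyński [6].

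**1.** We begin with definitions and auxiliary facts.

The space $Y$ can be represented as the space of all real measurable functions on a measurable space $\Omega$ modulo a $\sigma$-ideal of *negligible* sets [11, §§364, 368]. For example, one may take the Stone space of $\mathbb B$, the sets with the Baire property, and the meager sets. Countable suprema are computed pointwise almost everywhere (a.e.), that is, outside a negligible set.

Let $g_n:\Omega\to\mathbb N$ be measurable, and let $\Omega_0$ be a nonnegligible measurable set. The sequence $(g_n)$ is *eventually different* on $\Omega_0$ if, for each $h\in\mathbb N^{\mathbb N}$, almost every $\omega\in\Omega_0$ satisfies $g_n(\omega)\ne h_n$ for all large $n$. It is *dominating* on $\Omega_0$ if the same holds with $g_n(\omega)>h_n$. We say that $\mathbb B$ *adds* such a sequence if one exists on some $\Omega_0$. These are the usual notions of forcing, but no knowledge of forcing is needed below. All three possible cases occur.

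(a) The algebra of regular open subsets of $[0,1]$ adds no eventually different sequence. Here $\Omega=[0,1]$ and the negligible sets are the meager ones. List the rational intervals as $(b_n)$, each infinitely often, and choose $h_n$ so that $b_n\cap\{g_n=h_n\}$ is nonmeager. Then $g_n=h_n$ infinitely often a.e.

(b) The algebra of an atomless probability measure $\mu$ adds an eventually different sequence but no dominating one. For the first claim, take $g_n$ uniformly distributed on $\{1,\dots,2^n\}$. For the second, choose $h_n$ with $\mu\{g_n>h_n\}\le2^{-n}$. In both cases apply the Borel–Cantelli lemma.

(c) Let $D$ be the set $\mathbb N^{\mathbb N}$ with the discrete topology, and let $\Omega=D^{\mathbb N}$ with the meager sets negligible. Then $g_n(\omega)=1+\max_{i\le n}\omega_i(n)$ is dominating, since the set of $\omega$ having a given $h$ among their coordinates is open and dense.

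Let $B_X$ be the closed unit ball of $X$. A linear operator $A:X\to Y$ is *dominated* if $|Ax|\le\|x\|\lambda$ for some $\lambda\in Y_+$ and all $x$.

**Proposition 1.** *A linear operator $A:X\to Y$ is continuous if and only if*

$$\sum_i\|x_i\|<\infty\quad\Longrightarrow\quad\sum_i|Ax_i|<\infty\ \text{ a.e.} \tag{2}$$

*In this case the sets $\{x:Ax\le y\}$, $y\in Y$, are closed. If $(z_k)$ is dense in $B_X$, then such an $A$ is dominated if and only if $\sup_k|Az_k|<\infty$ a.e.*

*Proof.* If $A$ is bounded into a Banach ideal, then $\sum|Ax_i|$ converges in that ideal and majorizes its partial sums. This gives (2).

Conversely, assume (2). Let $E$ consist of those $y$ for which $|y|\le\sum|Ax_i|$ with $\sum\|x_i\|<\infty$, and let $\|y\|$ be the infimum of the latter sums. This is a lattice seminorm on an ideal. By (2), $\sum\|y_k\|<\infty$ implies $\sum|y_k|\in E$ and $\|\sum|y_k|\|\le\sum\|y_k\|$. Taking all $y_k=y$ shows that $\|y\|=0$ forces $y=0$. Applying the inequality to tails shows that $E$ is complete. Clearly $\|Ax\|\le\|x\|$.

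If $x_k\to x$, then (2) gives $Ax_k\to Ax$ a.e. along a subsequence. The remaining assertions follow. ∎

A *normal operator* is a continuous linear operator $A:X\to Y$ with $A\le0$ on $T$. The scalar normal cone and its unit sphere are denoted by

$$N=\{f\in X^*: f\le0\text{ on }T\},\qquad N_1=\{f\in N:\|f\|=1\}.$$

**Proposition 2.** *The following assertions are equivalent:*

(i) *$C$ is $Y$-penalizable at $x^*$.*

(ii) *Every objective with solution $x^*$ has a penalty $\rho(\cdot)\lambda$, where $\lambda\in Y_+$ and $\rho$ is some real function on $X$.*

(iii) *Every normal operator is dominated.*

*Proof.* The implication (i)⇒(ii) is trivial.

Assume (ii), and let $A$ be normal. Then $x^*$ is a solution for the objective $-A$, so the closed sets $\{x:Ax\le n\lambda\}$ cover $X$ for some $\lambda$. By Baire's theorem, one of them contains a ball $x_0+rB_X$. Hence $|Ax|\le r^{-1}(n\lambda-Ax_0)$ on $B_X$.

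Assume (iii), and let $x^*$ be a solution for an objective $F$ with values in a Banach ideal $E$. The ideal $E$ is a $K$-space. The vector Moreau–Rockafellar formula ([1, Proposition 2]; see [2]) provides a linear $A:X\to E$ with

$$A\le0\ \text{ on }C-x^*,\qquad -Ax\le F(x^*+x)-Fx^*\quad(x\in X).$$

Since $|Ax|\le|F(x^*+x)-Fx^*|+|F(x^*-x)-Fx^*|$, the operator $A$ is bounded into $E$. Thus it is normal, and so it is dominated by some $\lambda$. For $c\in C$ we have $A(x-x^*)\le A(x-c)\le\|x-c\|\lambda$. Therefore $Fx-Fx^*\ge-d_C(x)\lambda$. ∎

**Proposition 3** (cf. [5]). *Slater's condition is equivalent to each of the following:*

(i) *$B_X\subset\operatorname{conv}\{v_1,\dots,v_r\}+T$ for some $v_1,\dots,v_r\in X$.*

(ii) *Zero is not in the weak\* closure of $N_1$.*

*The bidual Slater condition is equivalent to* (i) *with $X^{**},T^{**}$ in place of $X,T$, and to* (ii) *with the weak closure in place of the weak\* closure.*

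*Proof.* By separation, the inclusion in (i) means that

$$\|f\|\le\max_i f(v_i)\qquad(f\in N). \tag{3}$$

The existence of such $v_i$ is a restatement of (ii). Put $X_0=\overline{T-T}$, and let $B_0$ be its unit ball. Inequality (3) shows that $T^\perp$ is finite-dimensional. So under either (i) or Slater's condition there is a bounded projection $\pi$ onto $X_0$ with finite-dimensional kernel.

If $e+\delta B_0\subset T$, then $\pi B_X\subset T-\delta^{-1}\|\pi\|e$, while $(I-\pi)B_X$ lies in a polytope. This gives (i).

Conversely, assume (i). Choose $a_i,b_i\in T$ with $\|\pi v_i-a_i+b_i\|\le\frac12$, and put $e=\sum b_i$. Then $e+B_0\subset T+\frac12B_0$. Every $f\in X_0^*$ that is nonpositive on $T$ therefore satisfies $f(e)+\frac12\|f\|\le0$. Hence $e+\frac12B_0\subset T$.

For the bidual statement, apply this equivalence to the cone $T^{**}$ in $X^{**}$. The set $\operatorname{conv}\{v_i\}+T^{**}$ is weak\* closed, so it contains $B_{X^{**}}$ exactly when (3) holds, now with $v_i\in X^{**}$. ∎

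By (i), a normal operator satisfies $|Ax|\le\sum|Av_i|$ on $B_X$. Thus *Slater's condition implies $Y$-penalizability for every $Y$.* Counterexamples will be built by a gliding hump.

**Proposition 4.** *Let $X$ be separable, and let $a_n:\Omega\to N$ be measurable and countably valued. Suppose that*

$$\sum_i\|x_i\|\le1\quad\Longrightarrow\quad\sum_n\sum_i|a_n(x_i)|<\infty\ \text{ a.e.}, \tag{4}$$

*and that $\sup_n\|a_n\|=\infty$ on a nonnegligible set $\Omega_0$. Then $C$ is not $Y$-penalizable at $x^*$.*

*Proof.* Enumerate a countable dense set $Z\subset B_X$. After deleting a negligible set, we have $a_n(z)\to0$ on $\Omega_0$ for all $z\in Z$.

At each point of $\Omega_0$ define $n_k$ and $z_k$ recursively, starting with $n_0=0$. Let $n_k$ be the least $n>n_{k-1}$ such that

$$\tfrac12\|a_n\|\ge k+\sum_{i<k}\|a_{n_i}\|,\qquad |a_n(z_i)|\le2^{-k}\quad(i<k).$$

Let $z_k$ be the first element of $Z$ with $a_{n_k}(z_k)\ge\frac12\|a_{n_k}\|$. These choices are measurable.

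Put $Ax=\sum_ka_{n_k}(x)$ on $\Omega_0$ and $Ax=0$ elsewhere. By (4) and Proposition 1, $A$ is a normal operator. At each point of $\Omega_0$, the value of the series at $z_k$ is at least $k-1$. So $\sup_{z\in Z}Az=\infty$ on $\Omega_0$, and $A$ is not dominated. ∎

**Proposition 5.** *Let $X$ be separable, and let $\mathbb B$ add a dominating sequence. If Slater's condition fails, then $C$ is not $Y$-penalizable at $x^*$.*

*Proof.* The dual ball is weak\* metrizable, so Proposition 3 gives a weak\* null sequence $(f_k)$ in $N_1$. Let $(g_n)$ be dominating on $\Omega_0$. Put $a_n=2^nf_{g_n}$ on $\Omega_0$ and $a_n=0$ elsewhere.

If $\sum\|x_i\|\le1$, then $\sum_i|f_k(x_i)|\to0$ as $k\to\infty$. Choose $h_n$ so that this sum is at most $4^{-n}$ for $k>h_n$. Almost everywhere we then have $\sum_i|a_n(x_i)|\le2^{-n}$ for large $n$. Proposition 4 applies. ∎

**2.** We turn to programs with infinitely many equality constraints.

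Call the cone $N$ *dispersed* if for every $\varepsilon>0$ there is $w\in\mathbb N$ with the following property: for every $m$ there are $f_1,\dots,f_m\in N_1$ such that

$$\sum_{j\in J}|f_j(x)|\le\varepsilon w\|x\|\qquad(x\in X,\ J\subset\{1,\dots,m\},\ |J|=w). \tag{5}$$

It is essential that $w$ does not depend on $m$. Summing (5) over a sequence $(x_i)$ gives

$$\sum_i\|x_i\|\le1\quad\Longrightarrow\quad\#\Big\{j:\sum_i|f_j(x_i)|>\varepsilon\Big\}<w. \tag{6}$$

**Proposition 6.** *Let $X$ be separable, let $N$ be dispersed, and let $\mathbb B$ add an eventually different sequence. Then $C$ is not $Y$-penalizable at $x^*$.*

*Proof.* Given $\varepsilon>0$ and $r$ points of $B_X$, take $m=rw$. By (6), some $f_j$ has modulus at most $\varepsilon$ at all these points. So Slater's condition fails by Proposition 3. In view of Proposition 5, we may assume that $\mathbb B$ adds no dominating sequence.

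Let $w_n$ correspond to $\varepsilon=4^{-n}$, and let $(e_i)$ be eventually different on $\Omega_0$. Following [6], split $\mathbb N$ into consecutive blocks $I_n$ of length $w_n$. Identify each $\mathbb N^{I_n}$ with $\mathbb N$, and put $g_n=(e_i)_{i\in I_n}$. We claim that, for any sets $S_n\subset\mathbb N$ with $|S_n|\le w_n$,

$$g_n\notin S_n\ \text{ for all large }n,\quad\text{a.e. on }\Omega_0. \tag{7}$$

Indeed, write $S_n\subset\{s^i:i\in I_n\}$ with $s^i\in\mathbb N^{I_n}$, and put $h_i=s^i(i)$. If $g_n\in S_n$, then $e_i=h_i$ for some $i\in I_n$. This proves (7).

The sequence $(g_n)$ is not dominating on $\Omega_0$. Hence there are numbers $m_n$ such that $g_n\le m_n$ infinitely often at every point of a nonnegligible set $\Omega_1\subset\Omega_0$. Now choose $f_{n,1},\dots,f_{n,m_n}\in N_1$ satisfying (5) with $\varepsilon=4^{-n}$ and $w=w_n$. Put

$$a_n=2^nf_{n,g_n}\ \text{ on }\Omega_1\cap\{g_n\le m_n\},\qquad a_n=0\ \text{ elsewhere}.$$

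Then $\sup_n\|a_n\|=\infty$ on $\Omega_1$. If $\sum\|x_i\|\le1$, then (6) allows us to apply (7) to

$$S_n=\Big\{j\le m_n:\sum_i|f_{n,j}(x_i)|>4^{-n}\Big\}.$$

Thus, almost everywhere, $\sum_i|a_n(x_i)|\le2^{-n}$ for large $n$. Proposition 4 applies. ∎

**Theorem 1.** *For a universally complete $K$-space $Y$ with base $\mathbb B$, the following assertions are equivalent:*

(i) *Every closed convex subset of every separable Banach space is $Y$-penalizable at each of its points.*

(ii) *Some closed convex set lying in a closed affine subspace of infinite codimension of a separable Banach space is $Y$-penalizable at some point.*

(iii) *$\mathbb B$ adds no eventually different sequence.*

*Proof.* The implication (i)⇒(ii) is trivial.

For a set as in (ii), the cone $N$ contains an infinite-dimensional subspace. By Dvoretzky's theorem [9, Chapter 19], this subspace contains $2$-isomorphic copies of $\ell_2^m$ for all $m$. So there are $f_1,\dots,f_m\in N_1$ with $\|\sum t_jf_j\|\le2(\sum t_j^2)^{1/2}$ for all real $t_j$. The left side of (5) is then at most $2\sqrt w\,\|x\|$. Thus $N$ is dispersed, and (iii) follows from Proposition 6.

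Assume (iii). Let $A:X\to Y$ be linear and continuous, and let $(z_k)$ be dense in $B_X$. Suppose that $\sup_k|Az_k|=\infty$ on a nonnegligible set $\Omega_0$. On this set put

$$g_n=\min\{k:|Az_k|\ge2^n\}.$$

For every $h\in\mathbb N^{\mathbb N}$, (2) gives $\sum_n2^{-n}|Az_{h_n}|<\infty$ a.e. Hence $(g_n)$ is eventually different on $\Omega_0$, a contradiction. So $A$ is dominated by Proposition 1, and (i) follows from Proposition 2. ∎

**3.** Now let the admissible set be arbitrary. The next proof adapts Kakutani's proof of the Banach–Saks property [12].

**Proposition 7.** *If $X$ is uniformly convex and Slater's condition fails, then $N$ is dispersed.*

*Proof.* For $0\ne s\in X^*$, let $x_s$ be the unit vector with $s(x_s)=\|s\|$. Fix $\varepsilon>0$. Suppose that $\|s\|\ge R>1$ and $\|f\|=1$, and put $y=x_{s+f}$. Then $s(y)\ge\|s\|-2$, so $\|x_s+y\|\ge2-2/R$. By uniform convexity, we can fix $R$ so large that always $\|y-x_s\|\le\varepsilon/4$. Consequently

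$$\|s+f\|\le\|s\|+f(x_s)+\varepsilon/4\qquad(\|s\|\ge R,\ \|f\|=1). \tag{8}$$

By Proposition 3, we can choose $f_1,f_2,\ldots\in N_1$ successively so that $|f_k(x_s)|\le\varepsilon/4$ for every nonzero combination $s$ of $f_1,\dots,f_{k-1}$ with coefficients $0,\pm1$.

If $\|s\|<R$, then $\|s\pm f_k\|\le R+1$. Otherwise (8) gives $\|s\pm f_k\|\le\|s\|+\varepsilon/2$. By induction, every signed sum of $w$ terms with distinct indices has norm at most $R+1+w\varepsilon/2$. This yields (5) for $w\ge2(R+1)/\varepsilon$. ∎

**Proposition 8.** *Under the bidual Slater condition there is a constant $R$ with the following property. For every finite set $Z\subset B_X$ there are finitely many $u_i\in X$ such that $\sum\|u_i\|\le R$ and*

$$\max_{z\in Z}|Az|\le\sum_i|Au_i|$$

*for all normal operators $A$.*

*Proof.* We may assume that $Z=-Z$. Take $v_1,\dots,v_r\in X^{**}$ from Proposition 3. For each $z\in Z$ choose convex coefficients $\theta_i(z)$ with $z-\sum\theta_i(z)v_i\in T^{**}$. Consider the convex subset of $X^Z$ formed by the families

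$$r_z=z-\sum_i\theta_i(z)u_i-t_z,\qquad u_i\in X,\quad\|u_i\|\le\|v_i\|,\quad t_z\in T.$$

By Goldstine's theorem and the definition of $T^{**}$, zero lies in its weak closure, and hence in its norm closure. Choose a family with $\sum_z\|r_z\|\le1$. Since $At_z\le0$, we have $Az\le\sum_i|Au_i|+|Ar_z|$. The vectors $u_i$ together with the $r_z$ have the required property, with $R=1+\sum\|v_i\|$. ∎

**Theorem 2.** *Let $C$ be a closed convex subset of a separable Banach space $X$, and let $x^*\in C$.*

(a) *If $X$ is superreflexive, then $C$ is $Y$-penalizable at $x^*$ if and only if Slater's condition holds at $x^*$ or $\mathbb B$ adds no eventually different sequence.*

(b) *If $\mathbb B$ adds a dominating sequence, then $C$ is $Y$-penalizable at $x^*$ if and only if Slater's condition holds at $x^*$.*

(c) *If $\mathbb B$ adds no dominating sequence, then the bidual Slater condition implies that $C$ is $Y$-penalizable at $x^*$.*

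*Proof.* Slater's condition is always sufficient, as noted after Proposition 3. So (b) follows from Proposition 5.

A superreflexive space has an equivalent uniformly convex norm [13]. Renorming affects neither penalizability nor Slater's condition. So (a) follows from Theorem 1 and Propositions 6 and 7.

To prove (c), let $A$ be normal and let $(z_k)$ be dense in $B_X$. Put $y_k=\max_{l\le k}|Az_l|$. Proposition 8 and (2) show that

$$\sum_n2^{-n}y_{h_n}<\infty\ \text{ a.e.}\qquad\text{for every }h\in\mathbb N^{\mathbb N}.$$

If the increasing sequence $(y_k)$ were unbounded on a nonnegligible set, then $g_n=\min\{k:y_k\ge2^n\}$ would be dominating on that set. Hence $A$ is dominated, and Proposition 2 applies. ∎

For example, the positive cone of $c_0$ satisfies the bidual Slater condition at zero, but not Slater's condition. It is therefore $Y$-penalizable at zero exactly when $\mathbb B$ adds no dominating sequence. The positive cone of $\ell_2$ is $Y$-penalizable at zero exactly when $\mathbb B$ adds no eventually different sequence.

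**4.** In Theorems 1 and 2, the Banach ideal carrying a counterexample is constructed along with it. For spaces of measurable functions we can fix the ideal in advance, drop separability, and admit vector-valued penalties.

We need a Dvoretzky–Rogers theorem for cones. Its proof starts from Pietsch's domination argument [9]. For lattice cones, compare Schlotterbeck's characterization of $AL$-spaces [10, Chapter IV].

**Proposition 9.** *Suppose that the bidual Slater condition fails. Then for every $\varepsilon>0$ there are $f_1,\dots,f_m\in N_1$ and convex coefficients $\theta_j$ such that*

$$\sum_j\theta_j|f_j(x)|\le\varepsilon\|x\|\qquad(x\in X).$$

*Proof.* Regard the elements of $X^*$ as continuous functions on the weak\* compact ball $Q=B_{X^{**}}$. If the assertion fails for some $\varepsilon$, then the convex hull of $\{|f|:f\in N_1\}$ misses the open convex set $\{\varphi\in C(Q):\max\varphi<\varepsilon\}$. Separation gives a probability measure $\nu$ on $Q$ such that

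$$\varepsilon\|f\|\le\|f\|_{L^1(\nu)}\le\|f\|_{L^2(\nu)}\le\|f\|\qquad(f\in N). \tag{9}$$

By Proposition 3, zero is in the weak closure of $N_1$. So for any $m$ we can choose $f_1,\dots,f_m\in N_1$ successively with $|\int f_if_j\,d\nu|\le1/m$ for $i\ne j$.

The sum of any subfamily lies in $N$ and has $L^2(\nu)$-norm at most $\sqrt{2m}$. By (9), its norm in $X^*$ is at most $\sqrt{2m}/\varepsilon$. Separating the positive and negative terms at each point of $Q$, we get $\sum_j|f_j|\le2\sqrt{2m}/\varepsilon$ on $Q$. Integration and (9) now give $m\varepsilon\le2\sqrt{2m}/\varepsilon$, which is false for large $m$. ∎

**Theorem 3.** *Let $C$ be a closed convex subset of an arbitrary Banach space $X$, and let $x^*\in C$. Let $\mu$ be an atomless probability measure and $1\le p<\infty$. Consider all continuous convex operators $F:X\to L^p(\mu)$ for which $x^*$ solves* (1). *The following assertions are equivalent:*

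(i) *There is a function $G:X\to L^0(\mu)$, vanishing on $C$ and continuous in measure at $x^*$, such that every such $F$ has a penalty $\alpha G$ with $\alpha\in L^0(\mu)$.*

(ii) *Every such $F$ has a penalty $d_C(\cdot)\lambda$ with $0\le\lambda\in L^p(\mu)$.*

(iii) *The bidual Slater condition holds at $x^*$.*

*Proof.* Assume (iii), and take the normal operator $A:X\to L^p$ associated with $F$ in the proof of Proposition 2. As $Z$ runs over the finite subsets of $B_X$, the functions $\max_{z\in Z}|Az|$ form an upward directed family. By Proposition 8, their norms do not exceed $R\|A\|$. Hence they have a supremum $\lambda\in L^p$, and (ii) follows as in Proposition 2. The implication (ii)⇒(i) is trivial.

Suppose that (iii) fails. Take $x^*=0$, and let $G:X\to L^0$ be any function that vanishes on $C$ and is continuous in measure at zero. We construct a linear objective for which no $\alpha G$ is a penalty.

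Choose $\eta_n\in(0,1]$ such that $\mu\{|Gx|>1\}\le2^{-n}$ whenever $\|x\|\le\eta_n$. Choose $c_n>0$ with

$$\eta_n\Big(\tfrac12c_n-\sum_{i<n}c_i\Big)\ge n.$$

Recursively, take $\varepsilon_n>0$ with

$$c_n\varepsilon_n^{1/p}\le2^{-n}(1+m_1+\dots+m_{n-1})^{-1},$$

and let $f_{n,j}$ and $\theta_{n,j}$, $j\le m_n$, be given by Proposition 9 for $\varepsilon_n$. Pick $z_{n,j}\in X$ with $\|z_{n,j}\|=\eta_n$ and $f_{n,j}(z_{n,j})\ge\eta_n/2$.

Since $\mu$ is atomless, there is a measurable function $g_n$ with $\mu\{g_n=j\}=\theta_{n,j}$ that is independent of the finite algebra generated by the sets $\{|Gz_{n,j}|>1\}$, $j\le m_n$. Put $A_nx=c_nf_{n,g_n}(x)$. For $x\in B_X$,

$$\|A_nx\|_p^p\le c_n^p\sum_j\theta_{n,j}|f_{n,j}(x)|\le c_n^p\varepsilon_n.$$

Thus $A=\sum A_n$ is a bounded operator into $L^p$ that is nonpositive on $T$. So zero solves (1) for $F=-A$.

Let $U_n$ and $V_n$ be the functions equal on $\{g_n=j\}$ to $Az_{n,j}$ and $Gz_{n,j}$, respectively. By independence, $\mu\{|V_n|>1\}\le2^{-n}$. Hence, almost everywhere, $|V_n|\le1$ for large $n$. On the other hand, the choice of $c_n$ gives

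$$U_n\ge n-r_n,\qquad\text{where } r_n=\sum_{j\le m_n}\sum_{i>n}|A_iz_{n,j}|,$$

and the choice of the $\varepsilon_i$ gives $\|r_n\|_p\le2^{-n}$. Hence $U_n\to\infty$ a.e.

If $\alpha G$ were a penalty, we would have $Ax\le\alpha Gx$ for all $x$. Then $U_n\le\alpha V_n$ a.e. for all $n$, which is impossible. ∎

Suppose, in particular, that $C$ is given as in [1] by finitely many constraints $A_kx=y_k$ and $G_kx\le0$, with continuous $L^p$-valued operators. Lagrange multipliers that are multiplication operators yield a penalty $\alpha G$, where

$$Gx=\bigvee_k|A_kx-y_k|\vee\bigvee_k(G_kx)^+.$$

So if the bidual Slater condition fails, no description of $C$ of this kind provides such multipliers for all linear objectives.

Theorems 1–3 settle the three examples of §1 for every separable $X$. In (a) no qualification is needed, in (b) the exact qualification is the bidual Slater condition, and in (c) it is Slater's condition.

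For separable $X$, one case is not fully decided here: $X$ is not superreflexive, and $\mathbb B$ is a general algebra that adds an eventually different sequence but no dominating one. In that case we have only the sufficient condition of Theorem 2(c) and the necessary condition of Proposition 6.

**5.** Finally, we express the results in terms of Lagrange multipliers.

Let $W$ be a Banach space ordered by a closed convex cone $W_+$. Let $H:X\to W$ be continuous and convex, and let $C=\{x:Hx\le0\}$. Equality constraints correspond to a factor of $W$ with the zero cone. Assume that, for some $c>0$,

$$d_C(x)\le c\operatorname{dist}(Hx,-W_+)\quad\text{for all }x\text{ near }x^*. \tag{10}$$

By the Robinson–Ursescu theorem [14], this holds whenever zero is an interior point of $H(X)+W_+$.

**Proposition 10.** *Under* (10), *the set $C$ is $Y$-penalizable at $x^*$ if and only if, for every objective $F$ with solution $x^*$, there is a dominated positive operator $\Lambda:W\to Y$ such that*

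$$\Lambda Hx^*=0,\qquad Fx+\Lambda Hx\ge Fx^*\quad(x\in X).$$

*Proof.* Such a $\Lambda$ satisfies $\Lambda Hx\le\operatorname{dist}(Hx,-W_+)\lambda$ for some $\lambda\in Y_+$. So the condition is sufficient by Proposition 2.

Conversely, let $d_C(\cdot)\lambda$ be a penalty. The operator $Pv=c\operatorname{dist}(v,-W_+)\lambda$ is increasing and sublinear on $W$. By (10), the inequality $Fx+PHx\ge Fx^*$ holds near $x^*$, and by convexity it holds everywhere. Therefore

$$P_0v=\inf\{P(v+tHx)+t(Fx-Fx^*):t\ge0,\ x\in X\}$$

is well defined and satisfies $-P(-v)\le P_0v\le Pv$. The convexity of $F$ and $H$ makes $P_0$ sublinear.

By the Hahn–Banach–Kantorovich theorem there is a linear $\Lambda\le P_0$. Since $\Lambda\le P$, it is positive and dominated. Moreover, $-\Lambda Hx\le P_0(-Hx)\le Fx-Fx^*$. Taking $x=x^*$ and using $Hx^*\le0$ gives $\Lambda Hx^*=0$. ∎

Thus, for constraints satisfying (10), the criteria of Theorems 1 and 2 are also criteria for the Lagrange rule with dominated multipliers.

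The sufficient conditions extend to the finite generalized solutions of [1]. Let $x_1^*,\dots,x_n^*\in C$ satisfy $Fx\ge y=Fx_1^*\wedge\dots\wedge Fx_n^*$ for all $x\in C$. Partition $\Omega$ into measurable sets $\Omega_k$ on which $Fx_k^*=y$. Then $x_k^*$ is a solution for the objective $1_{\Omega_k}F$. If $C$ is $Y$-penalizable at each $x_k^*$, the sum $\lambda$ of the corresponding coefficients satisfies $Fx+d_C(x)\lambda\ge y$ on all of $X$.
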